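# Minimax Regret and a Sharp Budget Threshold for First-Price Auctions with Contexts on a Monotone Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax regret in the structured multi-dimensional model of Fu, Jiang, Wang and Zhou (2026). A bidder with hard budget $\rho T$ takes part in $T$ first-price auctions with one-sided feedback. The i.i.d. contexts lie on a curve in $\mathbb R_+^d$ that increases with her value $V$. The highest competing bid is a nonnegative linear function of the context plus independent nonnegative noise. For contexts and coefficients in the unit ball, fixed $\rho$, $d\ge4$ and large $T$, the minimax regret is
$$\widetilde\Theta\big(\sqrt T+\min\{\sqrt{dT},\ \Lambda^{1/3}T^{2/3}\}\big).$$
Here $\Lambda\le1$ is a known bound on the total decrease, along the curve, of the effective value at the optimal budget multiplier. The lower bound holds under all the assumptions of Fu et al., while the upper bound needs no regularity of the noise or the values.

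We then show that the budget alone can change the exponent. Suppose that $V$ is linear in the context, has a density bounded above and away from zero, and that the competitor's coefficients are at most $\theta\le1$ times the bidder's. For $d\ge\sqrt T$, the minimax regret is $\widetilde\Theta(\sqrt T)$ if $\rho\ge\theta\,\mathbb E[V]$ and $\widetilde\Theta(T^{2/3})$ if $\rho<\theta\,\mathbb E[V]$.

## 1. Introduction

Advertisers in first-price auctions usually manage a budget through a multiplier $\lambda$, bidding as if the value $v$ were $v/(1+\lambda)$. Learning the multiplier costs $O(\sqrt T)$ regret. In the standard models, a budget proportional to the horizon therefore leaves the square-root learning rate unchanged.

Fu et al. (2026) extend this conclusion to context-dependent competition under one-sided feedback. For contexts on a monotone curve in $\mathbb R^d$, they obtain $\widetilde O(d^{3/2}\sqrt T)$ regret at long horizons, with their regularity constants held fixed. The lower bound they quote has a constant private value. It therefore lies outside their assumptions and says nothing about the dimension.

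We find the minimax regret of this model, and show that in high dimension it depends sharply on the budget. Write $m(v)$ for the contextual part of the competing bid at value $v$. If the effective value $v/(1+\lambda)-m(v)$ increases with $v$, then so does the optimal bid, and the regret is $\widetilde O(\sqrt T)$ in every dimension. A tighter budget flattens the first term. Once its slope falls to that of $m$, the effective value can hover around a level at which two distant bids tie. The bidder must then learn the better bid separately on each part of the curve.

### 1.1. Problem formulation

Fix $\rho\in(0,1]$. In round $t$ the bidder sees a value $V_t\in[0,1]$ and a context $\mathbf X_t=h(V_t)$, and bids $b_t\in[0,V_t]$. The highest competing bid is
$$D_t=m(V_t)+Z_t,\qquad m(v)=\langle\boldsymbol\alpha,h(v)\rangle .$$
If $b_t>D_t$, she earns $V_t-b_t$, pays $b_t$, and does not see $D_t$. Otherwise she sees $D_t$. Total payments may never exceed $\rho T$.

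Let $R(\pi)$ be the expected reward of a policy $\pi$, and let $\mathrm{OPT}$ be its supremum over nonanticipating feasible policies that know the instance. The regret is $\mathrm{OPT}-R(\pi)$.

**Assumption 1 (Monotone contexts).** The map $h:[0,1]\to\mathbb R_+^d$ is coordinatewise nondecreasing with $\|h(v)\|_2\le1$. The coefficient satisfies $\boldsymbol\alpha\in\mathbb R_+^d$ and $\|\boldsymbol\alpha\|_2\le1$. The pairs $(V_t,Z_t)$ are i.i.d., and $Z_t\ge0$ is independent of $V_t$.

This is the model of Section 5 of Fu et al., with the curve parametrized by the value and the scales normalized. The threshold result uses two more assumptions.

**Assumption 2 (Linear values).** For a given $\theta\in(0,1]$, there is $\mathbf w\in\mathbb R_+^d$ with $\langle\mathbf w,h(v)\rangle=v$ for all $v$ and $\boldsymbol\alpha\le\theta\mathbf w$ coordinatewise.

**Assumption 3 (Value density).** $V$ has a density on $[0,1]$ with values in $[\underline h_V,\overline h_V]\subset(0,\infty)$.

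**Discussion of Assumption 2.** No feature raises the competing bid by more than $\theta$ times what it adds to the bidder's value. Both numerical examples of Fu et al. have this form, with $\theta=0.025$.

**Regular instances.** We call an instance *regular* if it meets all hypotheses of the multi-dimensional guarantee of Fu et al. With $G(z)=\mathbb P(Z\le z)$, these are Assumption 3 and the following.

- (R1) $Z$ is bounded and has a bounded density, which is Lipschitz and positive near $G^{-1}(0.99)$.
- (R2) The coordinates of $h$ are strictly increasing, $\operatorname{Cov}(\mathbf X)\succeq\kappa_hI_d$ with $\kappa_h>0$, and $\boldsymbol\alpha$ lies in a known compact convex set $\Theta\subset\mathbb R_+^d$.
- (R3) For some $\gamma_q>0$ and all $v$, $\ v/(1+1/\rho)-\sup_{\boldsymbol\alpha'\in\Theta}\langle\boldsymbol\alpha',h(v)\rangle\ge\gamma_qv$.
- (R4) For some $\Delta_q>0$ and all $v$, $\ G^{-1}(0.99)\ge v-m(v)+\Delta_q$.
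- (R5) For some $L\ge d+1$ and $\kappa>0$, the $0.99$-quantiles of $D-\langle\boldsymbol\alpha',\mathbf X\rangle$ in $L$ equiprobable value bins have standard deviation at least $\kappa\|\boldsymbol\alpha'-\boldsymbol\alpha\|_2$ for $\boldsymbol\alpha'$ near $\boldsymbol\alpha$.

**Effective values.** Let $U(q)=\max_z(q-z)G(z)$, a convex $1$-Lipschitz function. Let $z(q)$ be the smallest maximizer if $U(q)>0$, and set $z(q)=-1$ otherwise.

As in Lemma 2 of Fu et al., $z(\cdot)$ is nondecreasing. Indeed, if $q<q'$ and $U(q)>0$, adding the two optimality inequalities gives $G(z(q))\le G(z(q'))$. If $z(q')<z(q)$, then $z(q')$ would be strictly better at $q$.

A *rule* $\beta$ maps the current observation to a bid. Put
$$\operatorname{rew}(\beta)=\mathbb E[(V-\beta)G(\beta-m(V))],\qquad \operatorname{pay}(\beta)=\mathbb E[\beta\,G(\beta-m(V))].$$
The effective value is $q_\lambda(v)=v/(1+\lambda)-m(v)$, and the dual function is
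$$\mathcal D(\lambda)=\lambda\rho+(1+\lambda)\mathbb E[U(q_\lambda(V))]=\max_\beta\{\operatorname{rew}(\beta)+\lambda(\rho-\operatorname{pay}(\beta))\}.\tag{1}$$
The maximum is attained by $\beta^\lambda=m+z(q_\lambda)$, where a negative bid simply loses.

Let $\lambda^\star$ be the smallest minimizer of $\mathcal D$ on $[0,\infty)$. Since $\mathcal D(\lambda)\ge\lambda\rho$ and $\mathcal D(0)\le1$, we have $\lambda^\star\le\bar\lambda:=1/\rho$. Weak duality gives $\mathrm{OPT}\le T\mathcal D(\lambda^\star)$, and (1) gives
$$\operatorname{pay}(\beta^\lambda)\le\rho\ \Longrightarrow\ \lambda^\star\le\lambda.\tag{2}$$

The *downward variation* of an instance is
$$\sup_{v_0<\dots<v_k}\ \sum_i\big(q_{\lambda^\star}(v_{i-1})-q_{\lambda^\star}(v_i)\big)_+ .$$
It is at most $m(1)-m(0)\le1$.

### 1.2. Main results and contributions

1. **The minimax rate (Theorem 1).** Under Assumption 1, with downward variation at most a known $\Lambda$, fixed $\rho$, $d\ge4$ and large $T$, the minimax regret is $\sqrt T+\min\{\sqrt{dT},\Lambda^{1/3}T^{2/3}\}$ up to a factor $O(\log^2T)$. The lower bound uses regular instances. In the worst case, the guarantee of Fu et al. can thus be improved to $\widetilde O(\min\{\sqrt{dT},T^{2/3}\})$ and no further.

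2. **A budget threshold (Theorem 2).** Under Assumptions 1–3 and for $d\ge\sqrt T$, the minimax exponent is $1/2$ when $\rho\ge\theta\,\mathbb E[V]$ and $2/3$ otherwise. The class of environments is the same on both sides of the threshold.

3. **Bidding without identifying $\boldsymbol\alpha$.** Under Assumption 1, the bound $\widetilde O(\sqrt T+\Lambda^{1/3}T^{2/3})$ is attained in polynomial time by a policy that knows $\Lambda$ and never reads the contexts. Our policy for the $\sqrt{dT}$ branch takes time exponential in $d$.

### 1.3. Related work

**Learning to bid.** Han et al. (2025) obtain $\widetilde O(\sqrt T)$ regret under one-sided feedback with context-free competition. Their lower bound uses two nearly tied bids, an idea we reuse. Wang et al. (2023) keep this rate under a budget. Our budget control is the standard primal–dual scheme (Balseiro and Gur 2019, Castiglioni et al. 2022).

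**Contextual competition.** Badanidiyuru et al. (2023) obtain square-root regret for linear competition with log-concave noise and no budget. Hu et al. (2026) treat budgets with linear competition and unknown values. The closest work is Fu et al. (2026), from which we take the model and the effective value. We know of no earlier lower bound for their monotone model, or of a budget threshold for its exponent.

**Chaining.** With full feedback, Han et al. (2020) obtain $\widetilde O(\sqrt T)$ regret against Lipschitz rules, and against monotone rules when values have a bounded density. They chain bids that are rounded upward, as we do. Aggarwal et al. (2024) add budgets for Lipschitz rules. With one-sided feedback and discontinuous auction losses, Cesa-Bianchi et al. (2017) obtain $\widetilde O(T^{2/3})$ for one-dimensional contexts. Our regularizer is a nested entropy, as in Martin et al. (2022). We add a random markup so that chaining works under censoring.

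**Nonparametric lower bounds.** We use Assouad's method (Tsybakov 2009). The scales $T^{1/3}$ and $T^{1/2}$ in our constructions are those of Lipschitz regression with smooth and with discontinuous noise densities.

## 2. Hard Instances on a Monotone Curve

This section builds the instances for all our lower bounds. Assumption 3 is in force, and the proofs are in Appendix A. Constants here may depend on the fixed parameters of a construction, but never on $T$, $d$, $\Lambda$ or $K$.

**Lemma 1 (Embedding).** Partition $[0,1]$ into $d$ intervals. Let $\mathcal L$ be the space of continuous functions that vanish at $0$ and are linear on each interval. Let $\mathcal M\subset\mathcal L$ be a finite family of functions with positive slopes and $\int_0^1(m')^2<1$.

Then there is a curve $h$ whose coordinates are strictly increasing and form a basis of $\mathcal L$, such that every $m\in\mathcal M$ equals $\langle\boldsymbol\alpha,h\rangle$ as in Assumption 1. If all slopes are below $\theta$, then Assumption 2 also holds.

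A family with fewer than $d$ pieces is embedded by subdividing the pieces.

**Perturbations.** Fix a base function $m^0$ and an interval $I=[a,a+\ell]$, split into $K$ equal cells $I_k$. Let $\psi_k$ be the tent of height $1$ on $I_k$. When $K=1$ we also allow the *ramp* $\psi_1(v)=\min\{v/a,1\}$.

Fix $\mu\in(0,1]$ and put $\lambda=1/\mu-1$. For $\sigma\in\{\pm1\}^K$, define
$$m^\sigma=m^0-\epsilon\sum_k\sigma_k\psi_k,\qquad q^\sigma(v)=\mu v-m^\sigma(v).$$
The instances share the curve $h$, the value distribution and the noise density $g$. The *gap* of a bid is
$$\Delta^\sigma(v,b)=U(q^\sigma(v))-(\mu v-b)\,G(b-m^\sigma(v))\ge0 .$$
In instance $\sigma$, every rule satisfies
$$\operatorname{rew}(\beta)=\mathcal D^\sigma(\lambda)-\lambda(\rho-\operatorname{pay}(\beta))-\mu^{-1}\mathbb E[\Delta^\sigma(V,\beta)].\tag{3}$$

**Lemma 2 (Testing).** Suppose the following two conditions hold.

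- (i) Whenever $\sigma,\sigma'$ differ only in coordinate $k$, we have $\Delta^\sigma(v,b)+\Delta^{\sigma'}(v,b)\ge c_0\epsilon\psi_k(v)$ for all $v\in I_k$ and $b\in[0,v]$.
- (ii) For $|e|\le2\epsilon$, $\ \int\big(\sqrt{g(z)}-\sqrt{g(z-e)}\big)^2dz\le K/(4T\overline h_V)$.

Then every feasible policy, even one that sees every past $D_t$, satisfies
$$\operatorname{avg}_\sigma\big[T\mathcal D^\sigma(\lambda)-R^\sigma(\pi)\big]\ge c_0\underline h_V\ell\,T\epsilon/8 .$$

The next lemma lets us replace the dual benchmark by $\mathrm{OPT}$.

**Lemma 3 (Hard-budget benchmark).** Let $G$ be continuous, and let $\beta$ be a possibly randomized rule with bids in $[0,V]$. If $\operatorname{pay}(\beta)\le\rho$, then $\mathrm{OPT}\ge T\operatorname{rew}(\beta)-4\sqrt T/\rho$. If $\operatorname{pay}(\beta)\le\rho/2$, then $\mathrm{OPT}\ge T\operatorname{rew}(\beta)-16/\rho^2$.

**Key Property: Two Tied Bids.** Let $G_0$ have density $2\sin^2(2\pi z)$ on $[0,1]$. Compare the maxima of $(q-z)G_0(z)$ over $[0,\frac12]$ and over $[\frac12,1]$. The first is larger at $q=\frac12$ and the second is larger at $q=2$, so they agree at some $q^\circ\in(\frac12,2)$.

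The point $z=\frac12$ is not a maximizer, since the derivative there is $-\frac12$. Hence the smallest and largest maximizers at $q^\circ$ satisfy $0<z_1<\frac12<z_2<q^\circ$ and $G_0(z_1)<G_0(z_2)$.

The *tied family* has parameters $0<\nu<\mu$, $\ a,\ell\in(0,\frac12]$ and $p\in(0,1]$. Let $m^0$ start at $0$, with slope $\mu$ on $I$ and slope $\nu$ elsewhere. Then $q^0(v)=\mu v-m^0(v)$ equals the constant $\bar q=(\mu-\nu)a$ on $I$. Set
$$s=\bar q/q^\circ<1,\qquad G(z)=pG_0(z/s)+(1-p)G_0(z-2).$$
At effective value $\bar q$, the smallest and largest optimal shifted bids are $sz_1$ and $sz_2$. The second component of $G$ is beyond every admissible bid. Thus $p$ scales rewards and payments without changing the optimal bids.

**Lemma 4 (The tied family).** Let $K\le T^{1/3}$, $d\ge2K+2$ and $\epsilon=\epsilon_0\sqrt{K/T}$, where $\epsilon_0>0$ is a sufficiently small constant.

- (a) Conditions (i) and (ii) of Lemma 2 hold with a constant $c_0>0$.
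- (b) If $V$ is uniform, $a=\frac12$, $\nu=\ell=\rho/16$ and $p\le\frac12$, then Lemma 1 applies and all the instances are regular.

**Remark.** The constant $\kappa_h$ of these instances decreases with $d$. This is unavoidable: Assumptions 1 and 3 force $\kappa_h\le6/d^2$ for $d\ge2$.

To see this, cut the curve into $N=\lfloor d/2\rfloor$ equiprobable arcs. Their increments are nonnegative vectors, so their squared norms sum to at most $1$. Hence $\mathbf X$ is within mean squared distance $1/N$ of the span of the $N$ right endpoints. This span has codimension at least $d/2$, so $\kappa_hd/2\le1/N\le3/d$.

## 3. Algorithm Design

The algorithm learns a bidding rule directly. Throughout, $T\ge2$, $J=\lceil\log_2\sqrt T\rceil$, and $C$ denotes universal constants.

**Chained classes.** A *chained class of complexity* $A\ge1$ is a finite set of sequences of rules $1\equiv\beta_0\ge\beta_1\ge\dots\ge\beta_J\ge0$. We require $\beta_{j-1}-\beta_j\le2^{-j}$, and at most $\exp(A2^j)$ distinct prefixes $(\beta_0,\dots,\beta_j)$ for each $j$. A chain proposes the bid $\beta_J$. We use two such classes, built on the grid $\mathcal G=\{2^{-J},2\cdot2^{-J},\dots,1\}$.

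*The block class.* Let $K=\max\{1,\lceil(\Lambda^2T)^{1/3}\rceil\}$, $M=\lceil\sqrt{T/K}\rceil$ and $n=KM$. Attach an independent uniform tie-breaker to every value. Bid zero for $n-1$ rounds, and use the observed values to cut the value axis into $n$ cells. Group the cells into $K$ blocks of $M$ consecutive cells.

The rules are the maps $\beta$ from cells to $\mathcal G$ that are nondecreasing within each block, with $\beta_j=2^{-j}\lceil2^j\beta\rceil$. There are at most $(M+1)^{K2^j}$ prefixes at level $j$, so we may take $A=CK\log T$.

*The linear class.* Take $(\boldsymbol\alpha',\mu')$ from $1/T$-nets of the nonnegative unit ball and of $[0,1]$. Take any nondecreasing $\varphi:\{-T,\dots,T\}\to\mathcal G$. The rule is
$$\min\{1,\langle\boldsymbol\alpha',\mathbf x\rangle+\varphi(\iota)\},\qquad \iota=\lfloor T(\mu'v-\langle\boldsymbol\alpha',\mathbf x\rangle)\rfloor .$$
Level $j$ replaces $\varphi$ by $2^{-j}\lceil2^j\varphi\rceil$. There are at most $(3T)^d(T+1)(2T+2)^{2^j}$ prefixes, so we may take $A=Cd\log T$. No initial rounds are needed, and we set $n=1$.

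---

**Algorithm 1 (Chained bidding with a random markup).** Set $\eta=\min\{1/6,\sqrt{A/(T\log T)}\}$, $\eta_j=2^j\eta$ and $\lambda_n=0$. A round $t\ge n$ is *active* if at least one unit of budget remains. Bid zero in all other rounds. In an active round:

1. Choose the distribution $p_t$ on chains that maximizes
$$F_t(p)=\mathbb E_p\Big[\sum_{t'<t}\widehat r_{t'}(\beta_J)\Big]+\sum_{j=1}^J\frac{H_j(p)}{\eta_j}.$$
Here $H_j(p)$ is the entropy of the level-$j$ prefix. The first sum runs over earlier active rounds, with $\beta_J$ evaluated at the observation of round $t'$.

2. Let $b(u)$, $u\in(0,1]$, be the left-continuous quantile function of the currently proposed bid under $p_t$. Draw independent uniforms $\xi,\xi'$ and set
$$\bar b(u)=\min_{u\le u'\le1}\Big\{b(u')+\frac{4\eta}{u'}\Big\},\qquad B_t=\bar b(\xi)+\frac{2\eta}{\xi\xi'}\mathbf 1\{\xi'\le\tfrac12\}.$$

3. Bid $b_t=\min\{B_t,V_t/(1+\lambda_t)\}$, and let $c_t$ be the resulting payment.

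4. Let $P_t$ be the conditional distribution function of $B_t$. Put $W_t=1/P_t(D_t)$ if $B_t\le D_t$, and $W_t=0$ otherwise. Define
$$y_t(b)=\frac{(V_t-(1+\lambda_t)b)_+}{1+\bar\lambda},\qquad \widehat r_t(b)=y_t(b)\big(1-W_t\mathbf 1\{b\le D_t\}\big).$$

5. Let $\lambda_{t+1}$ be the projection of $\lambda_t+\bar\lambda(c_t-\rho)/\sqrt T$ onto $[0,\bar\lambda]$.

---

Step 4 needs only one-sided feedback. After a loss $D_t$ is known, and after a win $W_t=0$. For the block class, a round takes $O(T^2)$ arithmetic operations (Appendix B.4).

**The markup.** A proposed bid just below $D_t$ creates a large variance in the chain. The markup turns such a bid into a win often enough to pay for that variance.

**Lemma 5 (Markup).** Condition on the past, the current observation and $D=D_t$. Write $P=P_t(D)$, $b=b(\xi)$, $\bar b=\bar b(\xi)$ and $B=B_t$.

- (a) $B\ge\bar b>b$ and $\mathbb E\min\{1,B-b\}\le C\eta\log^2(1/\eta)$.
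- (b) $\mathbb P(\bar b\le D)\le2P$.
- (c) On $\{\bar b\le D\}$, $\ \mathbb P(B>D\mid\xi)\ge\dfrac{\eta}{P\,(D-b)}$.

## 4. Regret Analysis

The upper bound rests on two lemmas, proved in Appendix B. The first shows that the algorithm competes with every chain. The second produces one mixture of chains that is good for all multipliers at once. This is needed because $\Lambda$ controls the effective value only at $\lambda^\star$.

**Lemma 6 (Primal regret).** Let $r_t(b)=y_t(b)\mathbf 1\{b>D_t\}$. Conditionally on the initial rounds, every chain satisfies
$$\mathbb E\sum_{t\text{ active}}\big(r_t(\beta_J)-r_t(B_t)\big)\le C\sqrt{AT}\log^{3/2}T .$$

**Lemma 7 (Bracketing).** Let $q=q_{\lambda^\star}$. Let $q^-\le q-1/T$ and $q^+\ge q+1/T$ be bounded functions of the observation. Let $\widehat\beta^\pm$ be $[0,1]$-valued rules that, at each observation, either equal $1$ or exceed $m+z(q^\pm)_+$. Suppose that
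$$\mathbb E|q^\pm-q|\le\varepsilon,\qquad \mathbb E\big(\widehat\beta^\pm-m-z(q^\pm)_+\big)_+\le\varepsilon .$$
Then some mixture $\widehat\beta$ of $\widehat\beta^-$ and $\widehat\beta^+$ satisfies, for every $\lambda\in[0,\bar\lambda]$,
$$\mathbb E\big[(V-(1+\lambda)\widehat\beta)_+\mathbf 1\{\widehat\beta>D\}\big]+\lambda\rho\ge\mathcal D(\lambda^\star)-3(1+\bar\lambda)\varepsilon .$$

**Theorem 1 (Minimax regret).** Fix $\rho\in(0,1]$. For $\Lambda\in[0,1]$, consider the $d$-dimensional instances that satisfy Assumption 1 and have downward variation at most $\Lambda$. Put
$$\Gamma=\sqrt T+\min\{\sqrt{dT},\ \Lambda^{1/3}T^{2/3}\}.$$

- (a) For $T\ge2$ and $d\ge1$, a policy that knows only $T,\rho,d,\Lambda$ has regret at most $C\rho^{-1}\Gamma\log^2T$ on every such instance.
- (b) There are $c_\rho,T_\rho>0$, depending only on $\rho$, such that for $d\ge4$ and $T\ge T_\rho$, every policy has regret at least $c_\rho\Gamma$ on some regular instance in the class. This holds even with full feedback and with $h$, $G$ and the value distribution known.

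*Proof.*

**Approximation by the block class.** Let $N(v)$ be the downward variation of $q=q_{\lambda^\star}$ on $[0,v]$. Both $N$ and $q+N$ are nondecreasing, and $N(1)\le\Lambda$. Let $\underline N_k$ and $\overline N_k$ be the infimum and supremum of $N$ on block $k$. On that block, define
$$q^-=q+N-\overline N_k-1/T,\qquad q^+=q+N-\underline N_k+1/T .$$
If $\varpi$ is the largest probability of a cell, then $\mathbb E|q^\pm-q|\le\Lambda M\varpi+1/T$.

The functions $m+z(q^\pm)_+$ are nondecreasing within each block. On each cell, let $\widehat\beta^\pm$ be the least multiple of $2^{-J}$ strictly above the supremum of this function, capped at $1$. These rules belong to the block class. The oscillations of the capped functions over the cells sum to at most $K$. The second expectation in Lemma 7 is therefore at most $K\varpi+2^{-J}$.

The cell probabilities are uniform spacings, so $\mathbb E\varpi=n^{-1}\sum_{i\le n}1/i\le(1+\log n)/n$. Since $K^3\ge\Lambda^2T$, Lemma 7 applies with
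$$T\,\mathbb E\varepsilon\le C\Big(\frac{T\Lambda}K+\frac TM+\sqrt T\Big)\log T\le C\sqrt{KT}\log T .$$

**Approximation by the linear class.** Choose net points within $1/T$ of $\boldsymbol\alpha$ and $1/(1+\lambda^\star)$. Then $|\iota/T-q|\le3/T$. Put $q^\pm=(\iota\pm4)/T$. Let $\varphi^\pm(\iota)$ be the least multiple of $2^{-J}$ strictly above $z(q^\pm)_++1/T$, capped at $1$. The resulting rules satisfy Lemma 7 with $\varepsilon\le C/\sqrt T$.

**Budget control.** Let $\tau$ be the number of active rounds. The standard bound for projected gradient descent gives
$$\sum_{t\text{ active}}(\lambda-\lambda_t)(c_t-\rho)\le\bar\lambda\sqrt T\qquad\text{for all }\lambda\in[0,\bar\lambda].$$
If some round $t\ge n$ is inactive, then $\sum c_t>\rho T-1$, and we take $\lambda=\bar\lambda$. Otherwise $\tau\ge T-n$, and we take $\lambda=0$. In both cases,
$$\sum_{t\text{ active}}\lambda_t(c_t-\rho)\ge T-\tau-n-\bar\lambda(1+\sqrt T).\tag{4}$$

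The reward in an active round equals $(1+\bar\lambda)r_t(B_t)+\lambda_t\rho+\lambda_t(c_t-\rho)$. Both $\lambda_t$ and the activity of round $t$ are determined before that round. Hence Lemmas 6 and 7 and inequality (4) give
$$R(\pi)\ge\mathbb E[\tau\mathcal D(\lambda^\star)+T-\tau]-n-\frac C\rho\Big(T\,\mathbb E\varepsilon+\sqrt{AT}\log^{3/2}T\Big).$$
As $\mathcal D(\lambda^\star)\le1$, the first term is at least $T\mathcal D(\lambda^\star)\ge\mathrm{OPT}$.

For the block class, $n\le2\sqrt{KT}$, so the regret is at most $C\rho^{-1}\sqrt{KT}\log^2T$. For the linear class it is at most $C\rho^{-1}\sqrt{dT}\log^2T$. Choosing the class with the smaller bound proves (a).

**Lower bound.** Use the tied family of Lemma 4(b) with $\mu=1$ and $p=\rho/2$. Every admissible bid wins with probability at most $\rho/2$. Thus $\lambda^\star=0$ by (2), and $\mathrm{OPT}^\sigma\ge T\mathcal D^\sigma(0)-16/\rho^2$ by Lemma 3. By Lemmas 2 and 4, the average regret is at least $c\sqrt{KT}-16/\rho^2$.

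If $\Lambda^2T\ge1$, use tents with $K=\lfloor\min\{(d-2)/2,(\Lambda^2T)^{1/3}\}\rfloor$. The downward variation is $K\epsilon\le\epsilon_0\Lambda\le\Lambda$.

If $\Lambda^2T<1$, use the ramp with $K=1$. Then $q^\sigma$ has slopes $1-\nu\pm2\epsilon$, $0$ and $1-\nu$, so its downward variation is zero.

In both cases $\sqrt{KT}\ge\Gamma/6$, which proves (b). ∎

## 5. The Budget Threshold

Under Assumption 2, the slope of $m$ is at most $\theta$. The effective value can therefore decrease only if the budget pushes $1/(1+\lambda^\star)$ below $\theta$. The next theorem identifies the budgets at which this changes the minimax regret.

**Theorem 2 (Budget threshold).** Fix $\theta,\rho\in(0,1]$ and a value distribution satisfying Assumption 3. Let $\mathcal R(T,d)$ be the minimax regret over the $d$-dimensional instances with this value distribution that satisfy Assumptions 1 and 2. There are $c,d_0>0$, depending only on these fixed quantities, such that for all $d,T\ge d_0$:

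- (a) If $\rho\ge\theta\,\mathbb E[V]$, then
$$c\min\{d,\sqrt T\}\le\mathcal R(T,d)\le C\rho^{-1}\sqrt T\log^2T .$$
- (b) If $\rho<\theta\,\mathbb E[V]$, then
$$c\min\{\sqrt{dT},T^{2/3}\}\le\mathcal R(T,d)\le C\rho^{-1}\min\{\sqrt{dT},T^{2/3}\}\log^2T .$$

Each lower bound holds with full feedback and one known noise distribution, which has a bounded density and does not depend on $T$ or $d$. If $V$ is uniform and $\rho/\theta$ is below a universal constant, the instances in (b) can be taken regular.

*Proof.*

**Upper bounds.** Part (b) follows from Theorem 1(a) with $\Lambda=1$. For (a), put $\lambda=1/\theta-1$. The rule $\beta^\lambda$ never bids more than $\theta V$, so it pays at most $\theta\,\mathbb E[V]\le\rho$. By (2), $1/(1+\lambda^\star)\ge\theta$. Assumption 2 gives $m(v')-m(v)\le\theta(v'-v)$ for $v<v'$, so $q_{\lambda^\star}$ is nondecreasing. Apply Theorem 1(a) with $\Lambda=0$.

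**Calibrating the budget in (b).** Choose $\rho/\mathbb E[V]<\nu<\mu<\theta$, and consider the tied family with $\ell=a$. For the moment take $\epsilon=0$ and $p=1$. Let $S_i$ be the payment of the rule that uses the shifted bid $sz_i$ on $I$ and $z(q^0(v))$ elsewhere. Then $S_1<S_2$.

For $v>2a$ we have $q^0(v)=(\mu-\nu)(v-a)$. Both rules bid at least $\nu v$ there, and win with probability at least
$$\frac{U(q^0(v))}{q^0(v)}\ge1-\frac s{q^0(v)}\ge1-\frac{2a}{v-a}.$$
By Fatou's lemma, $\liminf_{a\to0}S_1\ge\nu\,\mathbb E[V]>\rho$. Fix $a$ with $S_1>\rho$, and set $p=2\rho/(S_1+S_2)<1$. This fixes $G$. For some $\gamma>0$, we have $pS_1=\rho-\gamma$ and $pS_2=\rho+\gamma$.

Now use tents with $K=\lfloor\min\{(d-2)/2,T^{1/3}\}\rfloor$ and $\epsilon=\epsilon_0\sqrt{K/T}\le\epsilon_0/K$. The slopes of $m^\sigma$ are $\nu$ and $\mu\pm2K\epsilon/\ell$. They lie in $(0,\theta)$ for small $\epsilon_0$, so Lemma 1 gives Assumptions 1 and 2. With $\lambda=1/\mu-1$, Lemmas 2 and 4(a) give
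$$\operatorname{avg}_\sigma\big[T\mathcal D^\sigma(\lambda)-R^\sigma(\pi)\big]\ge c_1T\epsilon.\tag{5}$$

**The benchmark in (b).** We show that $\mathrm{OPT}^\sigma$ is close to $T\mathcal D^\sigma(\lambda)$ on average. In instance $\sigma$, consider three rules that use the shifted bid $z(q^0(v))$ outside $I$:

- the *low* rule uses $sz_1$ on $I$;
- the *high* rule uses $sz_2$ on $I$;
- the *matched* rule uses $sz_2$ on the cells with $\sigma_k=1$ and $sz_1$ on the others.

For small $\epsilon$, their bids lie in $[0,V]$, because $sz_2<\bar q$. All three have gap at most $2\epsilon$. By Danskin's theorem, the left and right derivatives of $U$ at $\bar q$ are $G(sz_1)$ and $G(sz_2)$. The matched rule therefore has gap $o(\epsilon)$ as $\epsilon\to0$, uniformly in $v$, $\sigma$ and $K$.

The payments of the three rules are within $\epsilon$ of $\rho-\gamma$, $\rho+\gamma$ and $\rho+\sum_k\sigma_k\omega_k$, respectively. Here $\omega_k\in[0,\overline h_V/K]$ is half the difference between the high and low payments on $I_k$ at $\epsilon=0$. Thus
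$$\operatorname{avg}_\sigma|\operatorname{pay}(\text{matched})-\rho|\le\overline h_V/\sqrt K+\epsilon .$$

Let $\epsilon\le\gamma/2$. Mix the matched rule with the low or the high rule so that the payment is exactly $\rho$. The weight needed is at most $2|\operatorname{pay}(\text{matched})-\rho|/\gamma$. The average gap of this mixture is at most
$$o(\epsilon)+\frac{4\epsilon}\gamma\Big(\frac{\overline h_V}{\sqrt K}+\epsilon\Big).$$
Since $\epsilon\le\epsilon_0/K$, this is below $\mu c_1\epsilon/2$ once $K$ exceeds a constant.

By (3), Lemma 3 and (5), the average regret is at least
$$\tfrac12c_1\epsilon_0\sqrt{KT}-4\sqrt T/\rho .$$
For large $d_0$, this proves the lower bound in (b).

**Regular instances in (b).** For uniform $V$ and $\rho\le\theta$, take instead $\mu=\theta/2$, $a=\frac12$ and $\nu=\ell=\rho/16$. Then $s\ge\theta/16$, and the low rule uses a shifted bid of at least $sz_1$ whenever $v\ge\frac12$. Hence $S_1\ge\theta z_1G_0(z_1)/32$. If $\rho/\theta\le z_1G_0(z_1)/64$, then $p\le\rho/S_1\le\frac12$. The argument above is unchanged, and Lemma 4(b) applies.

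**Lower bound in (a).** Here we use a discontinuous density. Take $\mu=1$, $m^0(v)=\theta v/2$, $I=[\frac12,1]$, $s=\frac1{16}$ and $p=\rho/2$. Let $Z$ be uniform on $[0,s]$ with probability $p$, and uniform on $[2,3]$ otherwise. Use tents with $K=\lfloor\min\{(d-1)/2,\sqrt T\}\rfloor$ and $\epsilon=\epsilon_0K/T$. For small $\epsilon_0$, all slopes lie in $(0,\theta)$, $2\epsilon\le s$, and $q^\sigma\ge3s$ on $I$.

At an effective value $q\in[3s,1]$, the gap of a shifted bid $z\le1$ is
$$p(z-s)\ \text{ if }z\ge s,\qquad \frac{p(s-z)(q-s-z)}s\ \text{ if }0\le z\le s,\qquad p(q-s)\ \text{ if }z<0 .$$
In each case it is at least $p\min\{|z-s|,s\}$. A given bid corresponds to shifted bids $2\epsilon\psi_k(v)$ apart in neighboring instances. Condition (i) of Lemma 2 therefore holds with $c_0=2p$.

The integral in condition (ii) is at most $64\epsilon$, so (ii) holds for small $\epsilon_0$. Every admissible rule pays at most $\rho/2$. Lemmas 2 and 3 then give average regret at least $cK-16/\rho^2$. ∎

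## 6. Conclusion

For contexts on a monotone curve, the minimax regret depends on the dimension and on how far the effective value decreases along the curve. Under Assumptions 1–3, a budget below $\theta\,\mathbb E[V]$ per round allows such decreases. In dimension at least $\sqrt T$, this moves the exponent from $1/2$ to $2/3$.

**Limitations and Extensions.** Our bounds differ by a factor $\log^2T$, and we have not optimized their dependence on $\rho$. The policy needs an upper bound on the downward variation, although $\Lambda=1$ is always valid. The change of exponent requires the dimension to grow with $T$. We do not determine the rate in Theorem 2(a) for $d\ll\sqrt T$, or the behavior when $\rho$ approaches the threshold as $T$ grows.

## References

Aggarwal G, Fikioris G, Zhao M (2024). No-regret algorithms in non-truthful auctions with budget and ROI constraints. arXiv:2404.09832.

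Badanidiyuru A, Feng Z, Guruganesh G (2023). Learning to bid in contextual first price auctions. *The Web Conference*. arXiv:2109.03173.

Balseiro SR, Gur Y (2019). Learning in repeated auctions with budgets: Regret minimization and equilibrium. *Management Science* 65(9).

Castiglioni M, Celli A, Kroer C (2022). Online learning with knapsacks: The best of both worlds. *ICML*.

Cesa-Bianchi N, Gaillard P, Gentile C, Gerchinovitz S (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*.

Fu Z, Jiang J, Wang Y, Zhou Y (2026). Online bidding for contextual first-price auctions with budgets under one-sided information feedback. arXiv:2603.07207.

Han Y, Weissman T, Zhou Z (2025). Optimal no-regret learning in repeated first-price auctions. *Operations Research*. arXiv:2003.09795.

Han Y, Zhou Z, Flores A, Ordentlich E, Weissman T (2020). Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv:2007.04568.

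Hu Z, Wen Y, Yao Y, Zhang J, Zhou Z (2026). Learning to bid with unknown private values in budget-constrained first-price auctions. arXiv:2605.09448.

Martin M, Mertikopoulos P, Rahier T, Zenati H (2022). Nested bandits. *ICML*.

Tsybakov AB (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang Q, Yang Z, Deng X, Kong Y (2023). Learning to bid in repeated first-price auctions with budgets. *ICML*. arXiv:2304.13477.

## Appendix A. Proofs for Section 2

### A.1. Proof of Lemma 1

Let interval $i$ have length $\ell_i$. Let $R_i\in\mathcal L$ rise from $0$ to $1$ on that interval and be constant elsewhere. For $\delta\in(0,1)$, put
$$h_i(v)=\sqrt{\ell_i}\,[(1-\delta)R_i(v)+\delta v],\qquad w_i=\sqrt{\ell_i}.$$
The coordinates are strictly increasing, $\|h\|_2^2\le\sum_i\ell_i=1$, and $\langle\mathbf w,h(v)\rangle=v$.

For any $m\in\mathcal L$ with slopes $m_i'$, set
$$\alpha_i=\sqrt{\ell_i}\;\frac{m_i'-\delta m(1)}{1-\delta}.$$
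Since $\sum_i\ell_im_i'R_i=m$ and $\sum_i\ell_iR_i(v)=v$, we get $\langle\boldsymbol\alpha,h\rangle=m$. So the $d$ coordinates span $\mathcal L$ and form a basis.

As $\delta\to0$, we have $\alpha_i/w_i\to m_i'$ and $\|\boldsymbol\alpha\|_2^2\to\int(m')^2$. The family $\mathcal M$ is finite, so one small $\delta$ works for all its members. ∎

### A.2. Proof of Lemma 2

A feasible policy pays at most $\rho T$. Summing (3) over the rounds gives
$$T\mathcal D^\sigma(\lambda)-R^\sigma(\pi)\ge\sum_t\mathbb E^\sigma[\Delta^\sigma(V_t,b_t)].$$

Let $\sigma,\sigma'$ differ only in coordinate $k$. Their shifts differ by at most $2\epsilon$, and only on a set of values of probability at most $\overline h_V/K$. By (ii), the squared Hellinger distance between the two laws of $(V,D)$ is at most $1/(4T)$. Squared Hellinger distance is subadditive over independent rounds, and total variation is at most the Hellinger distance. The two laws of any history are therefore within total variation $\frac12$.

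The value $V_t$ is independent of the history. Given $V_t=v\in I_k$, the two laws of $b_t$ thus share mass at least $\frac12$. By (i), the two conditional expected gaps sum to at least $c_0\epsilon\psi_k(v)/2$.

Integrate over $I_k$, using $\int_{I_k}\psi_k\ge\ell/(2K)$. Then average over $\sigma$ and sum over $k$ and $t$. ∎

### A.3. Proof of Lemma 3

Follow $\beta$ until less than one unit of budget remains. Each skipped round costs at most $1$. Round $t$ is skipped only if the first $t-1$ payments of the unstopped rule sum to more than $\rho T-1$. This sum has variance at most $T$.

Let $k=T-t+1$. If $\operatorname{pay}(\beta)\le\rho$, the required deviation exceeds $\rho k-1$. By Chebyshev's inequality, its probability is at most $\min\{1,4T/(\rho k)^2\}$. These bounds sum to at most $4\sqrt T/\rho$.

If $\operatorname{pay}(\beta)\le\rho/2$, the deviation exceeds $\rho T/2-1$. Its probability is then at most $16/(\rho^2T)$ in every round. ∎

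### A.4. Proof of Lemma 4

Note that $\epsilon\le K\epsilon\le\epsilon_0$.

(a) Fix $v\in I_k$ and $b\in[0,v]$. Put $e=\epsilon\psi_k(v)$ and $y=\mu v-b\in[-1,1]$. The two gaps sum to
$$U(\bar q+e)+U(\bar q-e)-y\,[G(\bar q-y+e)+G(\bar q-y-e)].$$
Evaluating at $sz_2$ and $sz_1$ gives
$$U(\bar q+e)+U(\bar q-e)\ge2U(\bar q)+e\,[G(sz_2)-G(sz_1)].$$
The subtracted term is at most $2yG(\bar q-y)+\operatorname{Lip}(g)e^2\le2U(\bar q)+\operatorname{Lip}(g)e^2$. So (i) holds with $c_0=[G(sz_2)-G(sz_1)]/2$ for small $\epsilon_0$.

The function $\sqrt g$ is Lipschitz with compact support. The integral in (ii) is therefore $O(\epsilon^2)=O(\epsilon_0^2K/T)$, and (ii) holds for small $\epsilon_0$.

(b) For small $\epsilon_0$, the slopes of $m^\sigma$ lie in $(0,2)$ on $I$ and in $(0,2\nu)$ elsewhere. Hence $\int((m^\sigma)')^2\le4\ell+4\nu^2<1$. There are at most $2K+2$ pieces, so Lemma 1 applies. Let $\Theta$ be the convex hull of the resulting coefficient vectors.

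*(R1) and (R4).* As $p\le\frac12$, the $0.99$-quantile of $G$ lies in $(\frac52,3)$, where $g$ is Lipschitz and positive. We may take $\Delta_q=1$.

*(R3).* For $\epsilon\le\rho/32$, we have $m^\sigma(v)\le(\nu+2\ell+2\epsilon)v\le\rho v/4$. This bound extends to all of $\Theta$. Since $1/(1+1/\rho)\ge\rho/2$, we may take $\gamma_q=\rho/4$.

*(R2) and (R5).* Choose $L$ so large that every linear piece of $h$ contains two whole bins. For $\mathbf u\ne0$, the function $\langle\mathbf u,h\rangle$ has a nonzero slope on some piece. Its bin means are therefore not all equal. Thus $\operatorname{Cov}(\mathbf X)\succ0$, and the standard deviation of the bin means is a norm in $\mathbf u$.

Take $\mathbf u=\boldsymbol\alpha-\boldsymbol\alpha'$. The implicit function theorem, applied to $\mathbb E[G(x-\langle\mathbf u,\mathbf X\rangle)\mid\text{bin}]=0.99$, shows that the residual quantile in a bin is
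$$G^{-1}(0.99)+\mathbb E[\langle\mathbf u,\mathbf X\rangle\mid\text{bin}]+o(\|\mathbf u\|_2).$$
This gives (R5). ∎

## Appendix B. Proofs for Sections 3 and 4

### B.1. Proof of Lemma 5

The minimum defining $\bar b(u)$ is attained, because $b(\cdot)$ is lower semicontinuous. The function $\bar b$ is nondecreasing, and $b(u)+4\eta\le\bar b(u)\le b(u)+4\eta/u$. Hence $0<B-b\le6\eta/(\xi\xi')$. The product $\xi\xi'$ has density $\log(1/x)$ on $(0,1)$, and integration gives (a).

Let $u^*=\mathbb P(\bar b\le D)$. With probability $\frac12$, independently of $\xi$, we have $B=\bar b$. So $P\ge u^*/2$, which is (b).

For (c), fix $u$ with $\bar b(u)\le D$, and let $u'\ge u$ attain the minimum. Then $\bar b(u')=\bar b(u)$, so $u\le u'\le u^*\le2P$. It follows that
$$D-b(u)\ge\bar b(u)-b(u')=\frac{4\eta}{u'}\ge\frac{2\eta}P .$$
Therefore
$$\mathbb P(B>D\mid\xi=u)=\min\Big\{\frac12,\frac{2\eta}{u(D-\bar b(u))}\Big\}\ge\frac{\eta}{P\,(D-b(u))}.\qquad∎$$

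### B.2. Proof of Lemma 6

If $\eta=1/6$, the claimed bound exceeds $T$ for a suitable $C$. So assume $\eta=\sqrt{A/(T\log T)}$.

**Potential.** In round $t$, put $x_j=\widehat r_t(\beta_{j-1})-\widehat r_t(\beta_j)$. This depends only on the level-$j$ prefix. Since $y_t(1)=0$, we have $\widehat r_t(\beta_J)=-\sum_jx_j$.

The maximizer $p_t$ has full support, so
$$F_t(p)=F_t(p_t)-\sum_j\eta_j^{-1}\mathrm{KL}_j(p\,\|\,p_t),$$
where $\mathrm{KL}_j$ compares the laws of the level-$j$ prefix. Apply the Gibbs variational formula to each level separately. With $\phi(x)=e^{-x}-1+x$, this gives
$$\max F_{t+1}-\max F_t\le\sum_j\frac{\log\mathbb E_{p_t}e^{-\eta_jx_j}}{\eta_j}\le\mathbb E_{p_t}\Big[\widehat r_t(\beta_J)+\sum_j\frac{\phi(\eta_jx_j)}{\eta_j}\Big].\tag{6}$$

Initially, $\max F\le AJ/\eta$. At the end, $\max F\ge\sum_t\widehat r_t(\beta_J)$ for every chain.

Condition as in Lemma 5 and drop the index $t$. If $P>0$, then $\mathbb E\widehat r=r$. If $P=0$, then $\widehat r=y\ge r$. It therefore suffices to bound the conditional expectation of the right side of (6) by $\mathbb E\,r(B)+C\eta\log^2(1/\eta)$.

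**One chain.** Fix a chain, and write $b=\beta_J$ and $\delta_j=y(\beta_j)-y(\beta_{j-1})\in[0,2^{-j}]$. Let $Q=\sum_j\eta_j^{-1}\mathbb E_W\phi(\eta_jx_j)$.

If $W=0$ or $\beta_j>D$, then $x_j=-\delta_j$. Since $\phi(x)\le x^2$ for $x\ge-1$, these terms contribute at most $\sum_j\eta_j4^{-j}\le\eta$. In particular, $Q\le\eta$ if $b>D$ or $P=0$.

Now let $b\le D$ and $P>0$. With probability $P$ we have $W=1/P\ge1$, and then
$$0\le x_j\le\delta_j/P\ \text{ if }\beta_{j-1}\le D,\qquad 0\le x_j\le y(\beta_j)/P\ \text{ if }\beta_j\le D<\beta_{j-1}.$$
The numerators in these bounds sum to $y(b)$. The second case occurs for at most one $j$, and that $j$ satisfies $D-b<2^{1-j}$ and $y(\beta_j)\le y(b)\le1$.

For $x\ge0$, both $\phi(x)\le x$ and $\phi(x)\le x^2/2$ hold. They give, respectively,
$$Q\le\eta+y(b),\qquad\quad Q\le\eta+\frac\eta{2P}+\frac{\eta\,y(b)}{P\,(D-b)}.\tag{7}$$

**Averaging over chains.** Couple a chain drawn from $p_t$ with $\xi$ so that $b=b(\xi)$. On $\{b\le D<\bar b\}$, we have $B>D$ surely, and we use the first bound in (7). On $\{\bar b\le D\}$, we use the second bound together with Lemma 5(b) and (c). This yields
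$$\mathbb EQ\le2\eta+\mathbb E[y(b)\mathbf 1\{b\le D<B\}].$$

For $P>0$, the first term on the right of (6) has expectation $\mathbb E[y(b)\mathbf 1\{b>D\}]$. Since $y$ is $1$-Lipschitz with values in $[0,1]$, the whole right side has expectation at most
$$2\eta+\mathbb E[y(b)\mathbf 1\{B>D\}]\le2\eta+\mathbb E\,r(B)+\mathbb E\min\{1,B-b\}.$$
The same bound holds for $P=0$, because then $B>D$ almost surely.

By Lemma 5(a), the regret is at most $AJ/\eta+CT\eta\log^2(1/\eta)\le C\sqrt{AT}\log^{3/2}T$. ∎

### B.3. Proof of Lemma 7

Let $\beta^\pm=m+z(q^\pm)$. For every $\lambda\ge0$, the minimality of $\lambda^\star$ and (1) give
$$\mathcal D(\lambda)\ge\mathcal D(\lambda^\star)\ge\mathcal D(\lambda)+(\lambda^\star-\lambda)(\rho-\operatorname{pay}(\beta^\lambda)).$$
Thus $\operatorname{pay}(\beta^\lambda)\le\rho$ for $\lambda>\lambda^\star$, and $\operatorname{pay}(\beta^\lambda)\ge\rho$ for $\lambda<\lambda^\star$.

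If $|\lambda-\lambda^\star|\le1/T$, then $q^-\le q_\lambda\le q^+$, and so $\beta^-\le\beta^\lambda\le\beta^+$. Payments are monotone in the bid. Hence $\operatorname{pay}(\beta^-)\le\rho$, and $\operatorname{pay}(\beta^+)\ge\rho$ if $\lambda^\star>0$.

Take $\beta=\beta^-$ if $\lambda^\star=0$. Otherwise, let $\beta$ be a mixture of $\beta^\pm$ with payment exactly $\rho$. In both cases $\lambda^\star(\rho-\operatorname{pay}(\beta))=0$. Pointwise,
$$(q-z(q^\pm))\,G(z(q^\pm))\ge U(q)-2|q^\pm-q|.$$
It follows that for every $\lambda\ge0$,
$$\operatorname{rew}(\beta)+\lambda(\rho-\operatorname{pay}(\beta))\ge\operatorname{rew}(\beta)\ge\mathcal D(\lambda^\star)-2(1+\bar\lambda)\varepsilon .$$

Finally, we have
$$(V-(1+\lambda)\widehat\beta^\pm)_+\mathbf 1\{\widehat\beta^\pm>D\}\ge(V-(1+\lambda)\beta^\pm)\mathbf 1\{\beta^\pm\ge D\}-(1+\lambda)\big(\widehat\beta^\pm-m-z(q^\pm)_+\big)_+ .$$
Indeed, the right side is nonpositive unless $D\le\beta^\pm<1$. In that case $z(q^\pm)\ge0$ and $\widehat\beta^\pm>\beta^\pm\ge D$. Take expectations and mix $\widehat\beta^\pm$ with the same weights as $\beta^\pm$. ∎

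### B.4. Computing with the block class

By the chain rule, the regularizer equals $\sum_j\tau_jH(\beta_j\mid\beta_{j-1})$, where $\tau_j=\sum_{i\ge j}1/\eta_i$. Backward induction shows that $p_t$ chooses $\beta_j$ given $\beta_{j-1}$ by a softmax of continuation values at temperature $\tau_j$.

Within a block, the cells on which $\beta_{j-1}=b$ form an interval $E$. Choosing $\beta_j$ splits each such interval into a left part $E'$ with bid $b-2^{-j}$ and a right part $E''$ with bid $b$. Either part may be empty. The splits do not constrain one another, so continuation values add over intervals:
$$\Psi_{j-1}(b,E)=\tau_j\log\sum_{(E',E'')}\exp\frac{\Psi_j(b-2^{-j},E')+\Psi_j(b,E'')}{\tau_j}.$$
Here $\Psi_J(b,E)$ is the sum of $\widehat r_{t'}(b)$ over the earlier active rounds that fell in $E$.

This recursion takes $O(K2^JM^3)=O(T^2)$ operations. A forward pass of the same cost gives the law of the bid in the current cell. The function $\bar b$ is constant on each step of $b(\cdot)$, so $P_t(D_t)$ is a sum of at most $2^J$ elementary integrals.
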